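# Worst-Case Error Floors of Constant-Step Random-Walk Learning on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the error floor of peer-to-peer learning in which one model walks over a graph of $S$ clients. Triastcyn, Reisser and Louizos state that random-walk Adam has a floor proportional to the gradient variance, with the graph affecting only a vanishing term. We give a two-dimensional counterexample and determine what can replace this guarantee. Consider equally weighted, smooth, possibly non-convex clients with exact gradients, in unrestricted dimension. The optimizer is SGD, or momentum-free Adam with gradients bounded by its parameter $\epsilon$. Let $\gamma\le 1/12$ be the product of the smoothness constant, the largest step size and the number of local updates. For fixed $\gamma$, the worst-case floor is $\Theta(S)$ times the variance on every bounded-degree graph, however the model is routed. We also find the dependence on $\gamma$. Up to constant factors, the amplification is $1+S\sqrt\gamma$ for the simple walk on a ring, $1+S\gamma$ for the best route on a ring, and $1+Se^{-\Theta(1/\gamma)}$ on a family of Ramanujan graphs.

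## 1 Introduction

In random-walk learning, a client updates the model on its own data and hands it to a neighbor. No server is needed, and each step costs a single message. The price is that consecutive clients are close to each other in the communication graph, so their gradients are not independent samples.

Triastcyn et al. [1] combine this scheme with Adam [2], second-moment quantization and local updates. They report accuracy comparable to federated averaging on sparse graphs. Their analysis assumes that, at each fixed model, the gradient variance is at most $\sigma^2$. For a constant learning rate, [1, Theorem 4.1] bounds the mean squared gradient norm after $T$ steps by $O(\sigma^2)$ plus terms of order $1/T$. The graph appears only in the latter terms. This would give a sparse graph the same long-run guarantee as independent client sampling.

We show that no such guarantee holds. The model can record which clients have recently updated it. Clients near the current position can then recognize it and push it in a harmful direction, while refreshing the record. At any fixed model only a few clients behave in this way, so the variance is small. Yet the walk keeps meeting exactly those clients. Our contributions are as follows:

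- we construct a two-dimensional instance that satisfies the assumptions of [1, Theorem 4.1] with $\sigma^2=O(1/S)$, on which the gradient norm stays above a constant forever;
- we prove a replacement for smooth losses and sufficiently small steps. The variance across clients is multiplied by a measure of how concentrated the walk is after about $1/\gamma$ hops. The bound has no quantization term;
- we prove a lower bound for every graph and every route, in dimension $S$, with a convex global loss and non-convex local losses. The multiplier is at least of the order of the inverse mass of the heaviest ball of radius $O(\gamma^{-1}\log(1/\gamma))$. On graphs of large girth we remove the logarithm;
- for equal weights and step sizes that vary by at most a factor of two, we show that the bounds match up to constants on rings, and up to constants in the exponent on Ramanujan graphs. For lazy walks on vertex-transitive graphs, we bound the multiplier on both sides by traces of powers of the transition matrix.

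## 2 Related Work

Optimization along a Markov chain was analyzed by [3], [4] and [5] under bounded gradients. [6] removed this requirement in the non-convex case. That analysis bounds each client's deviation from the global gradient uniformly in the model, and only then averages over clients. [7] bound the noise in every state of the chain, allowing growth with the gradient norm. The variance condition of [1], which is standard under independent sampling, averages over clients first and takes the supremum over models afterwards. Our results quantify the cost of this exchange. Under the condition of [6], inequality (4) below rules out amplification.

Known lower bounds mostly concern the speed of convergence. [6] gave an oracle lower bound in terms of the hitting time, and [6, 7, 8] showed that the statistical error scales with the mixing time. Two-state examples such as those in [6, 8] cannot exhibit our effect, since amplification with $S$ equally weighted clients is $O(S)$. [9] studied the bias of constant-step nonlinear stochastic approximation, and [10] gave an unstable linear recursion driven by a chain that is not geometrically ergodic. [11] studied Metropolis–Hastings walks that become stuck at heavily weighted nodes. In our examples the walk can have a uniform stationary distribution and a constant spectral gap.

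The closest techniques come from incremental gradient methods. [12] analyzed arbitrary data orders in blocks whose length is inverse to the step size. Our upper bound combines this idea with the delayed comparison of [4, 6] and the descent inequality for biased gradients [13]. Its special case of cyclic SGD is essentially in [12]. For a cyclic order and few epochs, [14] proved lower bounds using iterates that circle a polygon and, separately, concave components that amplify errors. Our examples use related ingredients. The new element is a relay that follows an arbitrary route on an arbitrary graph while keeping the variance small at every model. The underlying failure, a guarantee for fixed queries being applied to adaptive ones, is familiar from adaptive data analysis [15].

## 3 Learning along a Route

Let $S$ clients form a connected undirected graph. Client $s$ has weight $\pi_s>0$ and loss $f_s:\mathbb R^D\to\mathbb R$. The weights sum to one, and the global loss is $f=\sum_s\pi_sf_s$. We write $\mathcal B(x,r)$ for the closed graph ball of radius $r$ around $x$. Norms are Euclidean unless marked otherwise, and logarithms are natural.

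**Routes** A *route* is a sequence of clients $x_1,x_2,\dots$ in which consecutive clients are equal or adjacent. Each visit consists of $K$ updates, so update $t$ is made by $s_t=x_{\lceil t/K\rceil}$. In a *Markov route*, $x_{n+1}$ has law $\mathbf P(x_n,\cdot)$ given everything up to the end of visit $n$. On a regular graph with equal weights, the Metropolis–Hastings rule of [1] is the simple random walk.

**Updates** We consider iterations

$$\mathbf w_{t+1}=\mathbf w_t-\mathbf H_t\mathbf g_t,\qquad \mathbf H_t\text{ diagonal with entries in }[\eta_-,\eta_+],\tag{1}$$

where $\mathbf g_t$ is a gradient of client $s_t$, and $\mathbf H_t$ may depend on $\mathbf g_t$ and on the past. SGD has $\eta_-=\eta_+=\eta$.

Momentum-free Adam has entries $\eta/(\sqrt{\hat v_{t,i}}+\epsilon)$, where $\hat{\mathbf v}_t$ is the second moment, initialized at zero. If gradient coordinates are bounded by $G$, then $0\le\hat v_{t,i}\le G^2$, with or without bias correction. This remains true under any quantizer that preserves non-negativity and does not increase the largest entry, including that of [1]. Thus (1) holds with $\eta_+=\eta/\epsilon$ and $\eta_-=\eta/(G+\epsilon)$. In particular, $\eta_-\ge\eta_+/2$ when $G\le\epsilon$.

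## 4 The Error Floor

We first state the assumptions and the counterexample, then the upper bound, and finally the lower bounds. Proofs are collected in Appendix A.

**Assumption 1** (Smoothness). *Each $\nabla f_s$ is $L$-Lipschitz, and $\Delta=f(\mathbf w_1)-\inf f$ is finite.*

**Assumption 2** (Bounded gradients). *All local gradients, stochastic or exact, have $\ell_\infty$ norm at most $G$ at every model.*

**Assumption 3** (Bounded variance). *Given the past and $s_t$, the gradient $\mathbf g_t$ has mean $\nabla f_{s_t}(\mathbf w_t)$ and variance at most $\sigma_l^2$. For every $\mathbf w$,*

$$\sum_s\pi_s\|\nabla f_s(\mathbf w)-\nabla f(\mathbf w)\|^2\le V.$$

The parameter $\sigma^2$ of [1] is a sum of separate variance bounds for the coordinates. It implies Assumption 3 with $\sigma_l^2+V\le\sigma^2$. Conversely, with exact gradients one can take $\sigma^2=DV$. Our bounds depend on the normalized step per visit,

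$$\gamma=LK\eta_+.$$

### 4.1 A counterexample and a corrected guarantee

**Proposition 4.1.** *Fix $L,G,\eta,\epsilon,\beta_2$ with $\eta\le\epsilon/(2L)$, and let $K=1$. For all sufficiently large $S$, there are losses on $\mathbb R^2$ for a ring of $S$ equally weighted clients, an initial model and a starting client with the following properties. Assumptions 1–3 hold with exact gradients and $V=O(G^2/(\gamma S))$. Along every route, momentum-free Adam satisfies*

$$\|\nabla f(\mathbf w_t)\|\ge\min\{G,\epsilon\}/600\qquad\text{for all }t.$$

Here $\sigma^2\le2V$. Take $S$ odd, so that the ring is non-bipartite. Letting $T\to\infty$ and then $S\to\infty$ contradicts [1, Theorem 4.1] and its explicit form [1, Eq. (60)]. The gap in that proof is at [1, Eq. (32)], which conditions on $\mathbf w_t$ but uses the unconditional law of the current client.

For a Markov route, the relevant quantity is

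$$\Lambda_k=\max_{x,y}\ \frac1k\sum_{i=k}^{2k-1}\frac{\mathbf P^i(x,y)}{\pi_y}.$$

**Theorem 4.1.** *Under Assumptions 1 and 3, let $\gamma\le1/12$ and $k=\lfloor1/(12\gamma)\rfloor$. For every Markov route and every starting client, the updates (1) satisfy*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\mathbf w_t)\|^2\le\frac{4\Delta}{\eta_-T}+\frac{\eta_+}{\eta_-}\left(2\sigma_l^2+4\Lambda_kV+\frac{2kKV}{\pi_{\min}T}\right).\tag{2}$$

For Adam, Assumption 2 gives $\eta_+/\eta_-=1+G/\epsilon$, and (2) needs no condition on $\beta_2$ or on the number of quantization bits.

If $\mathbf P$ is reversible with respect to $\pi$ and its non-trivial eigenvalues have modulus at most $\lambda$, the spectral decomposition gives $\Lambda_k\le1+\lambda^k/\pi_{\min}$. The mixing error in (2) is therefore evaluated at $k\approx1/\gamma$ hops, however long training continues. We next show that a persistent term of this kind is necessary.

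### 4.2 Lower bounds

Fix $L$, $G$, $K$ and $\eta_+$. We call an instance, including its initial model, *$\delta$-hard for a route* if it has the following properties. Assumptions 1–3 hold with exact gradients and $V=\delta G^2$. The global loss is convex, and all local gradients vanish at its minimizer. Finally, every run of (1) along the route with $\eta_-\ge\eta_+/2$ satisfies

$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\|\nabla f(\mathbf w_t)\|^2\ge10^{-7}G^2=10^{-7}\,\frac V\delta.\tag{3}$$

Suppose each client $x$ is given a set $U_x\ni x$, and let $\bar U_x$ consist of $U_x$ and its neighbors. These sets divide a route into *epochs*. Put $n_0=1$, and let $n_{j+1}$ be the first $n>n_j$ with $x_n\notin U_{x_{n_j}}$. Let $J(n)$ count the indices $j\ge1$ with $n_j\le n$. Finally, set

$$b=800/\gamma,\qquad\tau=2b\log b.$$

**Theorem 4.2.** *Let $\gamma\le1/12$, and suppose $\pi(\bar U_x)\le\delta\le10^{-4}$ for all $x$. There is an instance in dimension $S$ that is $\delta$-hard for every route with $\limsup_nJ(n)/n\le1/\tau$. This condition holds*

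*(a) for every route, if $U_x=\mathcal B(x,\lceil\tau\rceil-1)$;*

*(b) almost surely for an irreducible Markov route, if for each $x$ the expected time to leave $U_x$ from $x$ is at least $\tau$.*

Part (a) uses one instance for all routes and all starting clients. It therefore covers non-backtracking walks, deterministic tours and rules that inspect the model before choosing a neighbor.

The logarithm in $\tau$ is the time needed to amplify a record written during a single visit. If the graph has no short cycles, successive clients can agree on which record to write, and this cost disappears.

**Theorem 4.3.** *Let $\gamma\le1/12$. Suppose the girth exceeds $8\rho+1$ and $\pi(\mathcal B(x,4\rho))\le\delta\le10^{-4}$ for all $x$. There is an instance in dimension $S$ that is $\delta$-hard*

*(a) for every route, if $\rho=\lceil b\rceil$;*

*(b) for almost every route of the simple random walk, if the graph is a ring and $\rho=\lceil\sqrt{2b}\,\rceil$.*

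## 5 Comparison of Communication Graphs

We now evaluate the bounds on specific graphs. Throughout this section, the weights are equal and $\gamma\le1/12$. The optimizer is SGD, or momentum-free Adam with $G\le\epsilon$. For a given graph and routing rule, define the *amplification*

$$\mathcal A=\max\left\{1,\ \sup\ \limsup_{T\to\infty}\frac1{VT}\sum_{t=1}^T\mathbb E\|\nabla f(\mathbf w_t)\|^2\right\}.$$

The supremum ranges over dimensions, initial models and instances satisfying Assumptions 1–3 with exact gradients and $V>0$. A graph-independent floor would mean $\mathcal A=O(1)$. Below, $c$ and $C$ denote positive absolute constants.

**Corollary 5.1.** *The amplification obeys the bounds in Table 1.*

Table 1: Worst-case amplification of the variance. The Ramanujan graphs are the non-bipartite 6-regular graphs of [16].

| Graph | Route | Lower bound | Upper bound |
|---|---|---|---|
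| Complete | simple walk | $1$ | $C$ |
| Maximum degree $d\ge2$ | any | $cS/d^{\lceil\tau\rceil+1}$ | $2S$ |
| Ring | simple walk | $c(1+S\sqrt\gamma)$ | $C(1+S\sqrt\gamma)$ |
| Ring | best possible | $c(1+S\gamma)$ | $C(1+S\gamma)$ |
| Ramanujan | simple walk, or best possible | $c(1+Se^{-C/\gamma})$ | $C(1+Se^{-c/\gamma})$ |

**Effect of sparsity** For fixed degree and hyperparameters, $\mathcal A=\Theta(S)$. This is the order obtained from the trivial estimate $\|\nabla f_s-\nabla f\|^2\le SV$. Expansion determines how quickly a smaller step improves the floor: exponentially in $1/\gamma$ on the Ramanujan graphs, and polynomially on a ring.

**Effect of routing** On a ring, moving in a fixed direction replaces $\sqrt\gamma$ by $\gamma$, and no rule does better in order. On the Ramanujan graphs, a better rule can change only the constants.

**Effect of local updates** The bounds depend on $K$ and the learning rate only through their product. Taking $K$ local updates thus has the same effect on them as multiplying the learning rate by $K$. This holds however small $V$ is.

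**Other symmetric graphs** For vertex-transitive graphs, both bounds can be expressed through the spectrum.

**Corollary 5.2.** *Let $\mathbf P$ be the simple walk with holding probability $1/2$ on a connected vertex-transitive graph of degree $d$. With $k=\lfloor1/(12\gamma)\rfloor$ and $m=\lceil2\tau\log S\rceil$,*

$$\frac cd\operatorname{tr}\mathbf P^{2m}\le\mathcal A\le8\operatorname{tr}\mathbf P^k.$$

The two exponents differ by a factor $O(\log(1/\gamma)\log S)$.

## 6 Conclusion

Under a variance bound alone, the communication graph has a permanent effect on constant-step random-walk learning. For equal weights, and for SGD or Adam with $G\le\epsilon$, we determined its worst-case size up to constants on rings and up to constants in the exponent on Ramanujan graphs. On bounded-degree graphs, no routing rule removes it.

These are worst-case statements with large, unoptimized constants, and they do not contradict the experiments of [1]. Theorems 4.2 and 4.3 use non-convex local losses and dimension $S$. They are stated in terms of $V$; only Proposition 4.1 also makes the coordinate-wise $\sigma^2$ small. We leave open whether the logarithm in Theorem 4.2 is needed on some graphs, whether the factor $1+G/\epsilon$ in (2) is tight, and what changes with momentum.

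# Appendix

## A Proofs

### A.1 Proof of Proposition 4.1

We begin with two devices that are reused in A.3. A function is called $\beta$-smooth if its gradient is $\beta$-Lipschitz.

**Cutoff** Let $\chi(\mathbf z)$ equal $1$ for $\|\mathbf z\|\le3$ and $0$ for $\|\mathbf z\|\ge6$. In between, let it equal $1-3u^2+2u^3$ with $u=(\|\mathbf z\|-3)/3$. Then $0\le\chi\le1$, $\|\nabla\chi\|\le1/2$, and $\chi$ is $2/3$-smooth.

**Scaling** Suppose the functions $F_s$ are $200$-smooth and $\|\nabla F_s\|\le300$. Put $r_0=2G/(3L)$ and

$$f_s(\mathbf w)=\frac{Lr_0^2}{200}F_s(\mathbf w/r_0),\qquad\text{so that}\qquad\nabla f_s(\mathbf w)=\frac G{300}\nabla F_s(\mathbf w/r_0).$$

These losses are $L$-smooth with gradients bounded by $G$. When $\eta_-\ge\eta_+/2$, the variable $\mathbf z_t=\mathbf w_t/r_0$ follows

$$\mathbf z_{t+1}=\mathbf z_t-\mathbf M_t\nabla F_{s_t}(\mathbf z_t),$$

where $\mathbf M_t$ is diagonal with entries in $[a,2a]$ and $a=\gamma/(400K)$. We write $F=\sum_s\pi_sF_s$.

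**The planar instance** Replace $G$ by $\min\{G,\epsilon\}$, so that Adam has $\eta_-\ge\eta_+/2$. Place points $\mathbf v_s$ in ring order on a circle centered at the origin, with arc length $a$ between neighbors. Its radius is $aS/(2\pi)$.

Let $\Psi(\mathbf z)$ equal $\|\mathbf z\|^2/2$ on the unit disc and $\|\mathbf z\|-1/2$ outside it. This function is $1$-smooth and $1$-Lipschitz. Define

$$F_s(\mathbf z)=\Psi(\mathbf z)+\chi(\mathbf z-\mathbf v_s)R_s(\mathbf z),\qquad R_s(\mathbf z)=\tfrac12\|\mathbf z-\mathbf v_s\|^2-\Psi(\mathbf z)+\Psi(\mathbf v_s).$$

The function $R_s$ is $2$-smooth. Within distance $6$ of $\mathbf v_s$ it satisfies $|R_s|\le24$ and $\|\nabla R_s\|\le7$. By the product rule, $F_s-\Psi$ is $25$-smooth and has gradient norm at most $19$, so the scaling applies.

The points $\mathbf v_s$ within distance $6$ of a given $\mathbf z$ are within distance $12$ of each other, and hence within arc length $19$ of any one of them. There are at most $39/a$ such points. The variance of $\nabla F_s(\mathbf z)$ is therefore at most $19^2\cdot39/(aS)$, which gives the stated $V$. Likewise, $\|\nabla F-\nabla\Psi\|\le19\cdot39/(aS)$.

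Start at $\mathbf z_1=\mathbf v_{s_1}$. If $\|\mathbf z_t-\mathbf v_{s_t}\|\le1$, then $\nabla F_{s_t}(\mathbf z_t)=\mathbf z_t-\mathbf v_{s_t}$, and so

$$\|\mathbf z_{t+1}-\mathbf v_{s_{t+1}}\|\le(1-a)\|\mathbf z_t-\mathbf v_{s_t}\|+a\le1.$$

By induction this holds for all $t$. For $aS\ge1500$ we get $\|\mathbf z_t\|\ge1$, hence $\|\nabla\Psi(\mathbf z_t)\|=1$ and $\|\nabla F(\mathbf z_t)\|\ge1/2$. Scaling back proves the claim. ∎

### A.2 Proof of Theorem 4.1

Let $\mathbf e_t=\mathbf g_t-\nabla f(\mathbf w_t)$ and $\|\mathbf v\|_t^2=\langle\mathbf v,\mathbf H_t\mathbf v\rangle$. We have

$$2\langle\nabla f(\mathbf w_t),\mathbf H_t\mathbf g_t\rangle=\|\nabla f(\mathbf w_t)\|_t^2+\|\mathbf g_t\|_t^2-\|\mathbf e_t\|_t^2,\qquad\|\mathbf H_t\mathbf g_t\|^2\le\eta_+\|\mathbf g_t\|_t^2.$$

Insert these into the smoothness inequality for $f(\mathbf w_{t+1})$, use $L\eta_+\le1/2$, and sum over $t$. Along every route,

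$$\frac12\sum_{t\le T}\|\nabla f(\mathbf w_t)\|_t^2+\frac14\sum_{t\le T}\|\mathbf g_t\|_t^2\le\Delta+\frac{\eta_+}2\sum_{t\le T}\|\mathbf e_t\|^2.\tag{4}$$

Write $E=\sum_{t\le T}\mathbb E\|\mathbf e_t\|^2$ and $W=\sum_{t\le T}\mathbb E\|\mathbf w_{t+1}-\mathbf w_t\|^2$. Then (4) gives

$$W\le4\eta_+\Delta+2\eta_+^2E.\tag{5}$$

The map $\mathbf h_s=\nabla f_s-\nabla f$ is $2L$-Lipschitz and satisfies $\|\mathbf h_s\|^2\le V/\pi_{\min}$. Also $\mathbb E\|\mathbf e_t\|^2\le\sigma_l^2+\mathbb E\|\mathbf h_{s_t}(\mathbf w_t)\|^2$, so $E$ is finite.

Split the updates into blocks of $k$ visits, that is, of $N=kK$ updates. The first block contributes at most $NV/\pi_{\min}$ to $\sum_t\|\mathbf h_{s_t}(\mathbf w_t)\|^2$.

For $t$ in a later block, let $\bar{\mathbf w}_t$ be the model at the start of the preceding block. Condition on the history at that moment, including the client $x$ holding the model. The visits in the block of $t$ occur $k,\dots,2k-1$ hops later. The conditional expectation of the sum of $\|\mathbf h_{s_t}(\bar{\mathbf w}_t)\|^2$ over this block is therefore at most

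$$K\sum_{i=k}^{2k-1}\sum_y\mathbf P^i(x,y)\|\mathbf h_y(\bar{\mathbf w}_t)\|^2\le N\Lambda_kV.$$

There are at most $T/N$ such blocks, counting an incomplete last one.

Each difference $\mathbf w_t-\bar{\mathbf w}_t$ is a sum of at most $2N$ increments, and each increment appears in at most $2N$ differences. By Cauchy–Schwarz, $\sum_t\mathbb E\|\mathbf w_t-\bar{\mathbf w}_t\|^2\le4N^2W$. Using $\|\mathbf h_s(\mathbf w)\|^2\le2\|\mathbf h_s(\bar{\mathbf w})\|^2+8L^2\|\mathbf w-\bar{\mathbf w}\|^2$, we obtain

$$E\le T\sigma_l^2+NV/\pi_{\min}+2T\Lambda_kV+32L^2N^2W.$$

Since $LN\eta_+=\gamma k\le1/12$, inequality (5) bounds the last term by $\Delta/\eta_++E/2$. Hence

$$E\le2T\sigma_l^2+2NV/\pi_{\min}+4T\Lambda_kV+2\Delta/\eta_+.$$

Finally, (4) gives $\eta_-\sum_t\mathbb E\|\nabla f(\mathbf w_t)\|^2\le2\Delta+\eta_+E$, and (2) follows. ∎

### A.3 The relay construction

Index the coordinates of $\mathbf z\in\mathbb R^S$ by clients, and write $\mathbf z_I$ for the restriction to a set $I$. Each client $s$ is given a set of coordinates $I_s$ and a map $\psi_s:I_s\to I_s$. It will amplify the coordinates in $I_s$ and feed coordinate $x$ into coordinate $\psi_s(x)$. We require

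$$\pi\{s:x\in I_s\}\le\delta\le10^{-4}\quad\text{for all }x,\qquad\text{so that}\qquad\sum_s\pi_s\|\mathbf z_{I_s}\|^2\le\delta\|\mathbf z\|^2.\tag{6}$$

For $y\in\psi_s(I_s)$, let $C_{s,y}=\{y\}\cup\psi_s^{-1}(y)$. Define

$$Q_s(\mathbf z)=\frac12\|\mathbf z_{I_s}\|^2+\sum_{y\in\psi_s(I_s)}z_y\|\mathbf z_{C_{s,y}}\|,\qquad F_s=\Phi-\chi Q_s.$$

The common term is $\Phi(\mathbf z)=\phi(\|\mathbf z\|)$, where $\phi(0)=0$ and

$$\phi'(r)=\tfrac1{20}\min\{r,7\}+28\,(\min\{r,7\}-1)_+.$$

Its Hessian has eigenvalues $\phi''(r)$ and $\phi'(r)/r$ almost everywhere. Thus $\Phi$ is convex and $29$-smooth, and it is $1/20$-strongly convex on the ball of radius $7$. The initial point is $\mathbf z_1=S^{-1/2}(1,\dots,1)$.

**Lemma A.1.** *After the scaling of A.1, this instance satisfies Assumptions 1–3 with $V=\delta G^2$. The global loss is convex, and all local gradients vanish at its minimizer $\mathbf 0$.*

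*Proof.* For $y\in C$, consider $z_y\|\mathbf z_C\|$ on $\mathbb R^C$. Let $\mathbf 1_y$ be the coordinate vector of $y$ and $\mathbf n=\mathbf z_C/\|\mathbf z_C\|$. Away from zero, the Hessian is

$$\mathbf 1_y\mathbf n^\top+\mathbf n\mathbf 1_y^\top+n_y(\mathbf I-\mathbf n\mathbf n^\top),$$

which has norm at most $3$. The gradient is continuous and vanishes at zero, so the function is $3$-smooth.

Each coordinate belongs to at most two of the sets $C_{s,y}$. Between two points, the squared change in the gradient of the sum over $y$ is therefore at most $2\cdot9\cdot2\,\|(\mathbf z-\mathbf z')_{I_s}\|^2$. Adding the quadratic term gives

$$\|\nabla Q_s(\mathbf z)-\nabla Q_s(\mathbf z')\|\le7\|(\mathbf z-\mathbf z')_{I_s}\|.\tag{7}$$

Let $\bar Q=\sum_s\pi_sQ_s$. Since $\nabla Q_s$ is supported on $I_s$, Cauchy–Schwarz and (6) give, for any $\mathbf v$,

$$\langle\nabla\bar Q(\mathbf z)-\nabla\bar Q(\mathbf z'),\mathbf v\rangle\le7\sum_s\pi_s\|(\mathbf z-\mathbf z')_{I_s}\|\|\mathbf v_{I_s}\|\le7\delta\|\mathbf z-\mathbf z'\|\|\mathbf v\|.$$

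So $\bar Q$ is $7\delta$-smooth.

Suppose $Q$ is $\beta$-smooth and vanishes at zero together with its gradient. On the ball of radius $6$ we have $\|\nabla Q\|\le6\beta$ and $|Q|\le18\beta$. By the product rule, $\chi Q$ is smooth with constant $\beta+6\beta+12\beta=19\beta$. Hence $F_s$ is $162$-smooth and $\chi\bar Q$ is $133\delta$-smooth.

As $133\delta<1/20$, the function $F$ is strongly convex on the ball of radius $7$. It equals $\Phi$ outside the ball of radius $6$, so it is convex everywhere. All $\nabla F_s$ vanish at zero, which is thus the minimizer.

Finally, for $\|\mathbf z\|\le6$,

$$\|\nabla(\chi Q_s)(\mathbf z)\|\le7\|\mathbf z_{I_s}\|+\tfrac74\|\mathbf z_{I_s}\|^2\le18\|\mathbf z_{I_s}\|,$$

and this gradient vanishes elsewhere. It follows that $\|\nabla F_s\|\le169+108\le300$. By (6), the variance of $\nabla F_s$ is at most $108^2\delta$, which scales to at most $\delta G^2$. ∎

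**Dynamics** On the ball of radius $3$, the update reads

$$\mathbf z_{t+1}=(\mathbf I-\kappa_t\mathbf M_t)\mathbf z_t+\mathbf M_t\nabla Q_{s_t}(\mathbf z_t),\qquad\kappa_t=\tfrac1{20}+\nu_t,\qquad\nu_t=28\left(1-\frac1{\|\mathbf z_t\|}\right)_+.$$

Here $\kappa_t\le19$ and $a\le1/4800$, so $2a\kappa_t<1/100$.

The iterates stay in this ball. If $2\le\|\mathbf z_t\|\le3$, then $\kappa_t\ge14$, and (7) gives $\|\mathbf z_{t+1}\|\le(1-14a+14a)\|\mathbf z_t\|$. If $\|\mathbf z_t\|\le2$, then $\|\mathbf z_{t+1}\|\le2(1+14a)\le3$.

They also stay non-negative, because $\nabla Q_s(\mathbf z)\ge0$ for $\mathbf z\ge0$. More precisely, for $\mathbf z\ge0$, $x\in I_s$ and $y=\psi_s(x)$,

$$\partial_xQ_s(\mathbf z)\ge z_x,\qquad\partial_yQ_s(\mathbf z)\ge z_y+z_x.$$

Put $\theta_t=1+a-2a\kappa_t\in(0,2)$ and $\mathbf u_t=\mathbf z_t/\prod_{i<t}\theta_i$. Substituting into the update yields the *relay inequalities*: for $x\in I_{s_t}$ and $y=\psi_{s_t}(x)$,

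$$u_{t+1,x}\ge u_{t,x},\qquad u_{t+1,y}\ge u_{t,y}+\frac a2u_{t,x}.\tag{8}$$

Since $aK/2=1/b$, one visit increases coordinate $y$ by at least $1/b$ times the value that coordinate $x$ had at the start of the visit.

The next lemma shows that it suffices to keep $\mathbf u_t$ from decaying quickly.

**Lemma A.2.** *If $\liminf_T\frac{\log\|\mathbf u_{T+1}\|}{aT}\ge-\frac14$, then (3) holds.*

*Proof.* Since $\theta_t\ge(1+a)(1-2a\kappa_t)$, we have

$$\log\theta_t\ge0.9a-3a\kappa_t=a(3/4-3\nu_t).$$

The bound $\|\mathbf z_{T+1}\|\le3$ then gives

$$\log3\ge\log\|\mathbf u_{T+1}\|+a\sum_{t\le T}(3/4-3\nu_t).$$

Hence $\liminf_T\frac1T\sum_{t\le T}\nu_t\ge1/6$.

Moreover, $\|\nabla F(\mathbf z_t)\|\ge(\kappa_t-7\delta)\|\mathbf z_t\|\ge\nu_t$, because $7\delta\le1/20$ and $\nu_t>0$ only when $\|\mathbf z_t\|>1$. By Jensen's inequality, the averages of $\|\nabla F(\mathbf z_t)\|^2$ have lower limit at least $1/36$. After scaling, this is $G^2/(36\cdot300^2)\ge10^{-7}G^2$. ∎

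### A.4 Proof of Theorem 4.2

Take $I_s=\{x:s\in\bar U_x\}$, which contains $s$, and let $\psi_s(x)=s$ for all $x\in I_s$. Condition (6) holds by assumption.

Put $y_j=x_{n_j}$. For $n_j\le n\le n_{j+1}$, the client $x_n$ lies in $\bar U_{y_j}$. By (8), coordinate $y_j$ of $\mathbf u$ does not decrease during these visits. During visit $n_{j+1}$, it is fed into coordinate $y_{j+1}$. By induction, coordinate $y_j$ is at least $b^{-j}S^{-1/2}$ from the end of visit $n_j$ to the end of visit $n_{j+1}$. If the epoch never ends, the bound holds forever.

With $n=\lceil T/K\rceil$, we conclude that $\|\mathbf u_{T+1}\|\ge b^{-J(n)}S^{-1/2}$. Since $aT/n\to2/b$,

$$\liminf_T\frac{\log\|\mathbf u_{T+1}\|}{aT}\ge-\frac{b\log b}{2\tau}=-\frac14.$$

Lemmas A.1 and A.2 show that the instance is $\delta$-hard.

In case (a), every epoch lasts at least $\lceil\tau\rceil$ hops. In case (b), the epoch lengths have conditional means at least $\tau$. Their conditional second moments are uniformly bounded, since they are exit times of a finite irreducible chain from proper subsets. The strong law for martingale differences gives $\liminf_jn_j/j\ge\tau$ almost surely, as required. ∎

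### A.5 Proof of Theorem 4.3

By the girth assumption, every ball of radius $4\rho$ induces a tree. Take $I_s=\mathcal B(s,4\rho)$, so that (6) holds. For $x\in I_s$, let $\psi_s(x)$ be the vertex at distance $\min\{\rho,\operatorname{dist}(x,s)\}$ from $x$ on the unique shortest path from $x$ to $s$.

Define epochs using $U_x=\mathcal B(x,\rho-1)$. Epoch $j$ consists of visits $n_j,\dots,n_{j+1}-1$ and has length $\ell_j\ge\rho$. During it, the route stays within distance $\rho-1$ of $c_j=x_{n_j}$. Also $\operatorname{dist}(c_j,c_{j+1})=\rho$.

We choose vertices $y_j$ with $\operatorname{dist}(y_j,c_j)\le3\rho$, starting from $y_0=c_0$. Let $\alpha_j$ be coordinate $y_j$ of $\mathbf u$ at the start of epoch $j$, so $\alpha_0=S^{-1/2}$. Every client $s$ visited in epoch $j$ has $y_j\in I_s$. By (8), $\|\mathbf u_t\|\ge\alpha_j$ throughout the epoch. If the epoch ends, there are two cases.

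- Suppose $\operatorname{dist}(y_j,c_j)\le2\rho$. Keep $y_{j+1}=y_j$. Then $\operatorname{dist}(y_{j+1},c_{j+1})\le3\rho$ and $\alpha_{j+1}\ge\alpha_j$.
- Suppose $\operatorname{dist}(y_j,c_j)>2\rho$. Put $y_{j+1}=\psi_{c_j}(y_j)$, which is within $2\rho$ of $c_j$ and so within $3\rho$ of $c_{j+1}$. Root the tree $\mathcal B(y_j,4\rho)$ at $y_j$. During the epoch, the route stays in this tree at depth greater than $\rho$, so its ancestor at depth $\rho$ does not change. Every visited client $s$ therefore has $\psi_s(y_j)=y_{j+1}$. Summing (8) over the epoch gives $\alpha_{j+1}\ge(\ell_j/b)\alpha_j$.

In both cases,

$$\log\alpha_{j+1}\ge\log\alpha_j-\big(\log(b/\ell_j)\big)_+.\tag{9}$$

In part (a), $\ell_j\ge\rho\ge b$. Thus $\|\mathbf u_t\|\ge S^{-1/2}$ for all $t$, and Lemma A.2 applies.

In part (b), the $\ell_j$ are independent copies of the time that a simple walk on $\mathbb Z$ needs to reach $\pm\rho$. Their mean is $\rho^2$, and Kolmogorov's maximal inequality gives $\Pr(\ell_j\le r)\le r/\rho^2$. Hence

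$$\mathbb E\big(\log(b/\ell_j)\big)_+=\int_0^\infty\Pr(\ell_j<be^{-v})\,dv\le b/\rho^2.$$

By the strong law of large numbers, the long-run loss per hop in (9) is almost surely at most $b/\rho^4\le1/(4b)$. Dividing by $aK=2/b$ gives $\liminf_T\log\|\mathbf u_{T+1}\|/(aT)\ge-1/8$. Lemma A.2 applies again, and Lemma A.1 supplies the remaining properties. ∎

### A.6 Proof of Corollary 5.1

Theorem 4.1 gives $\mathcal A\le8\Lambda_k$ with $k\ge1/(24\gamma)$. A $\delta$-hard instance gives $\mathcal A\ge10^{-7}/\delta$ by Fatou's lemma. The latter inequality is trivial when $\delta>10^{-4}$, so the smallness condition on $\delta$ can be ignored.

**Complete graph** We have $\mathbf P^i(x,y)\le1/(S-1)$ for $i\ge1$, so $\Lambda_k\le2$.

**Bounded degree** A ball of radius $\lceil\tau\rceil$ has at most $d^{\lceil\tau\rceil+1}$ vertices, and Theorem 4.2(a) gives the lower bound. The upper bound follows from (4) and $\|\mathbf e_t\|^2\le SV$.

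**Ring** Apply Theorem 4.3 with $\delta=(8\rho+1)/S$. The girth condition holds whenever $\delta\le10^{-4}$. Part (b) gives $\mathcal A\ge cS\sqrt\gamma$ for the simple walk, and part (a) gives $\mathcal A\ge cS\gamma$ for every route.

For the simple walk, being at a given vertex after $i$ steps restricts a $\mathrm{Binomial}(i,1/2)$ variable to at most one residue class modulo $S$ or $S/2$. This distribution is unimodal with largest atom at most $i^{-1/2}$. Hence $\mathbf P^i(x,y)\le2/S+2/\sqrt i$ and $\Lambda_k\le2+2S/\sqrt k$. For the route that always moves clockwise, $\Lambda_k=S\lceil k/S\rceil/k\le1+S/k$.

**Ramanujan graphs** The construction of [16] with $p=5$ gives infinitely many connected non-bipartite $6$-regular graphs with $\lambda\le\sqrt5/3$ and girth at least $\frac23\log_5S$. The upper bound follows from $\Lambda_k\le1+S\lambda^k$.

For the lower bound, let $\rho=\lceil b\rceil$. If the girth exceeds $8\rho+1$, Theorem 4.3(a) applies with $\delta=6^{4\rho+1}/S$. Otherwise $\log S=O(1/\gamma)$, so $Se^{-C/\gamma}\le1\le\mathcal A$ for a large enough absolute constant $C$. ∎

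### A.7 Proof of Corollary 5.2

The matrix $\mathbf P$ is symmetric with spectrum in $[0,1]$, and its powers have constant diagonal. The largest entry of $\mathbf P^i$ is therefore $\operatorname{tr}\mathbf P^i/S$, which is non-increasing in $i$. This gives $\Lambda_k\le\operatorname{tr}\mathbf P^k$ and the upper bound.

For the lower bound, we find a small set that the walk leaves slowly, using the truncation argument of [17, 18]. Fix a vertex $o$ and let $\mathbf p_j=\mathbf P^j(o,\cdot)$. Then $\|\mathbf p_j\|^2=\operatorname{tr}\mathbf P^{2j}/S$ lies in $[1/S,1]$. So some $0\le j<m$ has $\|\mathbf p_{j+1}\|^2\ge S^{-1/m}\|\mathbf p_j\|^2$.

Let $\mathcal E(\mathbf v)=\langle\mathbf v,(\mathbf I-\mathbf P)\mathbf v\rangle=\frac12\sum_{x,y}\mathbf P(x,y)(v_x-v_y)^2$. Since $\mathbf P^2\preceq\mathbf P$,

$$\mathcal E(\mathbf p_j)\le\|\mathbf p_j\|^2-\|\mathbf p_{j+1}\|^2\le\frac{\log S}m\|\mathbf p_j\|^2.$$

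Put $\mathbf v=(\mathbf p_j-\|\mathbf p_j\|^2/4)_+$, coordinate-wise, and let $U$ be its support. The entries of $\mathbf p_j$ sum to one, and truncation does not increase differences. Hence

$$|U|\le\frac4{\|\mathbf p_j\|^2}\le\frac{4S}{\operatorname{tr}\mathbf P^{2m}},\qquad\|\mathbf v\|^2\ge\frac12\|\mathbf p_j\|^2,\qquad\mathcal E(\mathbf v)\le\mathcal E(\mathbf p_j).$$

Set $\delta=4(d+1)/\operatorname{tr}\mathbf P^{2m}$. As in A.6, we may assume $\delta\le10^{-4}$, so $U$ is a proper subset.

By the Rayleigh principle, the restriction of $\mathbf P$ to $U$ has top eigenvalue at least $1-2\log S/m$. Start the walk from a corresponding non-negative eigenvector, normalized to a distribution. Its exit time from $U$ is geometric with mean at least $m/(2\log S)\ge\tau$. Some vertex of $U$ therefore has mean exit time at least $\tau$.

For each $x$, choose an automorphism taking this vertex to $x$, and let $U_x$ be the image of $U$. Then $\pi(\bar U_x)\le(d+1)|U|/S\le\delta$, and Theorem 4.2(b) gives $\mathcal A\ge10^{-7}/\delta$. ∎
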